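# The complete scaled Bregman theorem, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled Bregman theorem of Nock, Menon and Ong rewrites certain Bregman distortions as a weighted Bregman divergence between points normalised by $x\mapsto x/g(x)$. We find all identities of this kind. The transformation may be any map into any finite dimension, each argument may carry its own weight, and neither map nor weights need be continuous. With positive weights, the identities correspond to an explicit family of convex programs: the value is the generator, the minimiser gives the transformation and the first weight, and the Lagrange multiplier is the second weight.

We then determine which continuous divergences on a compact space are scaled Bregman divergences, and in exactly which dimension. For functions of a geodesic distance, we classify the admissible manifolds in three settings: compact manifolds (using the recent metric Blaschke theorem), symmetric spaces, and all complete manifolds when the generator is quadratic.

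## 1 Introduction: how far do Bregman reductions go?

A differentiable function $\varphi$ generates the *Bregman distortion*
$$D_\varphi(u\|v)=\varphi(u)-\varphi(v)-(u-v)^\top\nabla\varphi(v),$$
called a Bregman divergence when $\varphi$ is convex. An identity between two such objects lets algorithms and guarantees for one be reused for the other. Nock, Menon and Ong [14] proved that, for convex $\varphi$ and differentiable nonvanishing $g$,
$$g(x)\,D_\varphi\big(x/g(x)\,\|\,y/g(y)\big)=D_{\varphi^\dagger}(x\|y),\qquad \varphi^\dagger(x)=g(x)\,\varphi(x/g(x)),\tag{1}$$
holds exactly when $g$ is affine or $\varphi(u)=u^\top\nabla\varphi(u)$ at all points $u=x/g(x)$. They applied (1) to density ratio estimation, online learning, and clustering on the sphere and the hyperboloid.

Identity (1) fixes the transformation and the new generator in advance. Fall, Barat and Dobigeon [7, Theorem 2] recently freed both in a regular case. They treat strictly convex $C^2$ generators in equal dimension, one weight, and a transformation that is a $C^1$ diffeomorphism in dual coordinates. They show that the transformation must then be projective. Their setting excludes the second case of (1), where the transformation loses a dimension. This leaves two questions. What are *all* the scaled Bregman identities? And which distortions, in particular which geodesic ones, can they reach?

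Theorem 1 answers the first question and contains both earlier characterisations (Table 1). We apply the factorisation behind it to the second question, and obtain:

- a criterion for a continuous divergence on a compact space to be a scaled Bregman divergence, with the least possible dimension (§3);
- the list of compact manifolds, and of symmetric spaces, on which a function of the geodesic distance is a scaled Bregman divergence (§4);
- the list of all complete manifolds for which the generator can be the squared Euclidean norm (§5).

| Result | Weights | Transformation | Target dimension |
|---|---|---|---|
| [14, Theorem 1] | one | $x/g(x)$ | same as the data |
| [7, Theorem 2] | one | diffeomorphism in dual coordinates | same as the data |
| Theorem 1 | two | any map | any |

*Table 1: Scope of the characterisations.*

Several ingredients are classical. Lifting points to the graph of the generator is standard in Bregman geometry [5]. Pairing a hypersurface with its tangent hyperplanes defines Kurose's geometric divergence [11], and products of two weights occur in Matsuzoe's conformal-projective geometry [12]. Weighted, reparametrised and embedded Bregman divergences are studied in [15], [10] and [13] respectively. All proofs are in the appendices.

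## 2 Main result: the complete scaled Bregman theorem

Throughout, $\varphi$ is convex and differentiable on an open convex set $\mathcal U\subseteq\mathbb R^m$. Put
$$\hat\varphi(u)=(1,\,u,\,\varphi(u)),\qquad \nu_\varphi(v)=\big(v^\top\nabla\varphi(v)-\varphi(v),\,-\nabla\varphi(v),\,1\big).$$
These vectors of $\mathbb R^{m+2}$ represent a point of the graph and a tangent hyperplane, and
$$D_\varphi(u\|v)=\nu_\varphi(v)^\top\hat\varphi(u).\tag{2}$$
We use the same notation for a generator $\psi$ on a subset of $\mathbb R^d$. The last basis vectors of $\mathbb R^{d+2}$ and $\mathbb R^{m+2}$ are $e$ and $e'$. The *rank* of a function $\Delta(x,y)$ is the dimension of the span of the functions $\Delta(x,\cdot)$.

For $\zeta=(w,z,s)$ with $w>0$ and $z/w\in\mathcal U$, let
$$Q(\zeta)=w\,\varphi(z/w)-s.$$
This function is convex, and $\nabla Q(\zeta)=-\nu_\varphi(z/w)$.

**Theorem 1.** *Let $\mathcal X\subseteq\mathbb R^d$ be open and let $\psi:\mathcal X\to\mathbb R$ be differentiable and not affine. Let $T:\mathcal X\to\mathcal U$ and $g,h:\mathcal X\to\mathbb R\setminus\{0\}$ be any maps such that the sign of $g$ is locally constant.*

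*(a) The identity*
$$g(x)\,h(y)\,D_\varphi(Tx\|Ty)=D_\psi(x\|y)\qquad\forall x,y\in\mathcal X\tag{3}$$
*holds if and only if there are a matrix $P\in\mathbb R^{(m+2)\times(d+2)}$ and a subspace $E\subseteq\mathbb R^{m+2}$ such that, for all $x\in\mathcal X$,*

- *(i) $g(x)\,\hat\varphi(Tx)\in P\hat\psi(x)+E$;*
- *(ii) $\nu_\varphi(Tx)\perp E$;*
- *(iii) $h(x)\,\nu_\varphi(Tx)^\top Pe=1$.*

*One can take $\dim E\le m+2-\operatorname{rank}D_\psi$.*

*(b) If (i)–(iii) hold and $g,h>0$, then for each $x$ the convex program*
$$\min_{t,\zeta}\ t\quad\text{subject to}\quad \zeta\in P(1,x,t)+E,\quad Q(\zeta)\le0\tag{4}$$
*is strictly feasible. Its value is $\psi(x)$, attained at $\zeta=g(x)\hat\varphi(Tx)$ with Lagrange multiplier $h(x)$. If $\varphi$ is strictly convex, $(P,E)$ determines $\psi,T,g$ and $h$.*

*(c) Conversely, take any $(P,E)$ for which (4) is strictly feasible and attains its minimum for every $x\in\mathcal X$. Then the value function $\psi$ is differentiable. Any choice of minimisers has the form $g(x)\hat\varphi(Tx)$ with $g>0$, the multipliers $h(x)$ are positive, and (3) holds.*

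Equation (3) has four unknown functions. For strictly convex $\varphi$, its solutions with positive weights are nevertheless described by finitely many parameters.

**Remark (one weight).** If $h\equiv1$, condition (iii) says that $Pe-e'$ is orthogonal to every $\nu_\varphi(Tx)$. Adding this vector to $E$ and replacing the last column of $P$ by $e'$ preserves (i)–(iii). So we may assume $Pe=e'$.

**Remark (recovering (1)).** Let $Tx=x/g(x)$, $h\equiv1$ and $\psi=\varphi^\dagger$. Then $g(x)\hat\varphi(Tx)=(g(x),x,\psi(x))$.

If $g$ is affine, take $E=0$ and $P(1,x,t)=(g(x),x,t)$. For the other case take $P=I$ and $E=\mathbb Re_1$, where $e_1=(1,0,0)$. Condition (ii) is then $\varphi(u)=u^\top\nabla\varphi(u)$ on $T(\mathcal X)$.

Conversely, with $Pe=e'$, condition (i) says that $g(x)e_1$ is affine modulo $E$. Hence $g$ is affine or $e_1\in E$, which is the dichotomy of [14].

With one weight, the program reduces to a partial minimisation of a perspective function.

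**Corollary 2.** *Let $g>0$ and $h\equiv1$. Then (3) holds if and only if there are affine maps $\ell:\mathbb R^m\to\mathbb R$ and $A:\mathbb R^d\to\mathbb R^{m+1}$ and a subspace $F\subseteq\mathbb R^{m+1}$ such that, up to an affine function of $x$,*
$$\psi(x)=\min\big\{w\,(\varphi-\ell)(z/w):\ (w,z)\in A(x)+F,\ w>0,\ z/w\in\mathcal U\big\},$$
*with the minimum attained at $(w,z)=(g(x),\,g(x)Tx)$.*

For a strictly convex $\psi$, a nonzero $E$ requires spare dimensions.

**Corollary 3.** *Suppose (3) holds, $\mathcal X$ is convex and $\psi$ is strictly convex. Then $m\ge d$, and one can take $\dim E\le m-d$. If $m=d$, then $g(x)\hat\varphi(Tx)=P\hat\psi(x)$ with $P$ invertible. If also $h\equiv1$, then $g$, $gT$ and $\psi-g\cdot(\varphi\circ T)$ are affine.*

The proof of Corollary 3 uses no convexity of $\varphi$ or $\mathcal U$. Its last assertion is the projective rigidity of [7], without the $C^2$ and diffeomorphism hypotheses.

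**Example (gauge normalisation for any generator).** Let $\mathcal U=\mathbb R^d$, with $\varphi(0)<1$ and $\{\varphi\le1\}$ bounded. Take $\mathcal X=\mathbb R^d\setminus\{0\}$, $E=0$ and $P(1,x,t)=(t,x,t)$. The value of (4) is the gauge $\psi$ of $\{\varphi\le1\}$, and $Tx=x/\psi(x)$. We obtain
$$D_\psi(x\|y)=\frac{\psi(x)}{(Ty)^\top\nabla\varphi(Ty)}\,D_\varphi(Tx\|Ty).$$
The second weight removes the homogeneity condition of (1). On the level set itself, this is the conformal relation studied in [19].

## 3 Arbitrary divergences via their rank

Call $\Delta$ a *scaled Bregman divergence in dimension $m$* if
$$\Delta(x,y)=g(x)\,h(y)\,D_\varphi(Tx\|Ty)$$
for some $\varphi$ on $\mathcal U\subseteq\mathbb R^m$, some map $T$ and some positive $g,h$. By (2), this forces $\operatorname{rank}\Delta\le m+2$. On a compact space, rank is the only obstruction.

Call $\Delta$ *saturated* if every nonnegative function in the span of the $\Delta(x,\cdot)$ is a nonnegative combination of them. For finite sets, this is the cone-generating condition from the theory of slack matrices [8].

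**Theorem 4.** *Let $\mathcal X$ be a compact metric space with at least two points. Let $\Delta\ge0$ be continuous on $\mathcal X^2$ and vanish exactly on the diagonal. Then $\Delta$ is a scaled Bregman divergence if and only if its rank $r$ is finite. The least dimension is $r-1$ if $\Delta$ is saturated and $r-2$ otherwise. It is attained with continuous $T,g,h$ and with $\varphi\in C^1(\mathbb R^m)$.*

**Example.** On $\mathbb S^n$, the divergence $1-x^\top y$ has rank $n+2$. It is saturated, since $a-b^\top y$ with $a\ge\|b\|$ is a nonnegative combination of two functions $1\pm x^\top y$. So the lift to dimension $n+1$ in [14] is optimal over all generators and weights. On a closed cap, stereographic projection attains dimension $n$.

## 4 Geodesic distortions via the cut locus

Let $M$ be a complete connected smooth Riemannian manifold without boundary, of dimension $n\ge2$, with geodesic distance $\rho$. Call $M$ *admissible* if $f(\rho)$ is a scaled Bregman divergence for some continuous $f$ with $f(0)=0$ and $f(t)>0$ for $t>0$.

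The compact rank-one symmetric spaces are the spheres, the real, complex and quaternionic projective spaces, and the Cayley plane. They carry their standard metrics, up to scale.

**Theorem 5.**

*(a) If $M$ is admissible, its injectivity radius equals its diameter. In particular, a noncompact admissible manifold has no cut locus.*

*(b) A compact $M$ is admissible if and only if it is a compact rank-one symmetric space.*

*(c) A symmetric space is admissible if and only if it is $\mathbb R^n$ or has rank one.*

The passage from (a) to (b) uses the metric Blaschke theorem, from the 2026 preprint [16]. The necessity statements for compact manifolds, here and in Theorem 6, are the only results that depend on it.

Theorem 5 rules out flat tori, Grassmannians of rank at least two, and positive definite matrices with the affine-invariant metric, for every choice of $f$, generator, weights and transformation. On the positive side, the proof shows that all noncompact rank-one symmetric spaces are admissible with the generator $-\log\det$ and no weights.

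## 5 Clustering on a manifold via squared Euclidean distances

Reductions to $k$-means use the generator $\frac12\|\cdot\|^2$. For this generator the classification needs neither compactness nor symmetry.

**Theorem 6.** *$M$ is admissible with $\varphi=\frac12\|\cdot\|^2$ if and only if it is $\mathbb R^n$, a real hyperbolic space, or a compact rank-one symmetric space. On $\mathbb R^n$, $f$ must be a multiple of $t^2$. On hyperbolic space of curvature $-\lambda^2$, $f$ must be a multiple of $\cosh\lambda t-1$, and both weights must be nonconstant.*

Without weights, such maps $T$ are the helical immersions studied by Sakamoto [17], who showed that the compact ones have injectivity radius equal to diameter. We claim no novelty for that case. The contribution of Theorems 5 and 6 is the passage to arbitrary generators and to weights.

**Remark.** The hyperboloid lift of [14] has one weight and an imaginary coordinate, so its generator is an indefinite quadratic form. By Theorem 6, no Euclidean lift with one weight can replace it.

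This matters for seeding. Take $k=1$ and two points at distance $2R$, with loss $\cosh\rho-1$. Either point as centre costs $\cosh2R-1$, while the midpoint costs $2(\cosh R-1)$. The ratio $\cosh R+1$ is unbounded, so the hyperbolic part of [14, Lemma 5] needs an extra hypothesis on the data.

## 6 Conclusion

Every scaled Bregman identity comes from a matrix and a subspace, and the two cases of [14] correspond to subspaces of dimension zero and one. On compact spaces, finite rank decides which divergences can be reached.

We have not classified the admissible manifolds that are noncompact and nonsymmetric when the generator is arbitrary. Damek–Ricci spaces are natural candidates. There $\cosh^2(\rho/2)$ is a polynomial in the coordinates $X,Z,a^{\pm1/2}$ of the two points [1], so Theorem 4 applies to $\sinh^2(\rho/2)$ on compact subsets.

## Appendix A: Cited results and helper lemmas

We use the following results, along with the basic structure theory of symmetric spaces [9].

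**Convex extension [3].** Let $S\subset\mathbb R^m$ be compact, let $\phi:S\to\mathbb R$, and let $\Gamma:S\to\mathbb R^m$ be continuous. Suppose that $\phi(u)-\phi(v)\ge\Gamma(v)^\top(u-v)$ on $S^2$, with equality only if $\Gamma(u)=\Gamma(v)$. Then some convex $\varphi\in C^1(\mathbb R^m)$ satisfies $\varphi=\phi$ and $\nabla\varphi=\Gamma$ on $S$.

**Cut loci [4, 6].** On a complete manifold, the cut time is a continuous function from the unit tangent bundle to $(0,\infty]$. The cut locus of $x$ is closed and has measure zero, and $\rho(x,\cdot)^2$ is smooth off it. The points joined to $x$ by at least two minimising geodesics are dense in it.

**Metric Blaschke theorem [16].** A connected closed smooth Riemannian manifold of positive dimension whose injectivity radius equals its diameter is, up to scale, a standard compact rank-one symmetric space.

**Lemma 7.** *If $\psi$ is differentiable and strictly convex on a nonempty open convex set $\mathcal X\subseteq\mathbb R^d$, then $\operatorname{rank}D_\psi=d+2$.*

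*Proof.* The vectors $\hat\psi(x)$ span $\mathbb R^{d+2}$, because $\mathcal X$ is open and $\psi$ is not affine. By (2), it suffices to show that the $\nu_\psi(y)$ also span. Let $(w,z,s)$ be orthogonal to all of them.

If $w=0$, then $z^\top\nabla\psi\equiv s$. Strict convexity gives $z=0$, and then $s=0$.

Otherwise scale so that $w=1$. Choose a segment $\{z+t\omega\}\subset\mathcal X$, with $\omega\neq0$ and $t$ in an interval of positive numbers. The function $\chi(t)=\psi(z+t\omega)$ satisfies $\chi-t\chi'=s$. So $(\chi-s)/t$ is constant and $\chi$ is affine, a contradiction. ∎

The next lemma adapts the classical argument for translation-invariant spaces [2].

**Lemma 8.** *If $f$ is continuous and $f(\rho)$ has finite rank on $M$, then $f$ agrees on the range of $\rho$ with an even exponential polynomial.*

*Proof.* Put $F(t)=f(|t|)$. Let $0<l<\operatorname{diam}M$ and $I=(0,l)$. Restricting to a minimising geodesic of length $l$ shows that the functions $F(\cdot-s)|_I$, for $s\in I$, span a finite-dimensional space.

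This space is closed in the space of distributions on $I$. Taking difference quotients in $s$ repeatedly, we see that it contains every derivative $F^{(j)}(\cdot-s)|_I$. Hence $F$ solves a nontrivial linear differential equation with constant coefficients on $(-s,l-s)$, and is an exponential polynomial there.

All these intervals contain $0$, so the exponential polynomials coincide and are even. The intervals cover $(-\operatorname{diam}M,\operatorname{diam}M)$, and continuity handles the endpoint. ∎

A *trigonometric sum* is a finite real combination of functions $\cos\omega t$ and $\sin\omega t$, constants included.

**Lemma 9.** *A trigonometric sum $\tau$ is constant if it converges as $t\to\infty$, or if $\limsup_{t\to\infty}\tau'\le0$.*

*Proof.* By almost periodicity, the upper and lower limits of a trigonometric sum at $+\infty$ equal its supremum and infimum. This proves the first claim. In the second case it gives $\tau'\le0$ everywhere. Then $\tau$ is monotone and bounded, so it converges. ∎

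## Appendix B: Proofs of the results in the main text

### Proof of Theorem 1

*(a), necessity.* Let $V$ be the span of the $\hat\varphi(Tx)$ and $W$ the span of the $\nu_\varphi(Ty)$. Put $E=V\cap W^\perp$, so that (ii) holds.

Since $\psi$ is not affine, there are points $x_1,\dots,x_{d+2}$ whose lifts $\hat\psi(x_i)$ form a basis of $\mathbb R^{d+2}$. Define $P$ by $P\hat\psi(x_i)=g(x_i)\hat\varphi(Tx_i)$. By (2), identity (3) at the points $x_i$ gives
$$h(y)\,P^\top\nu_\varphi(Ty)=\nu_\psi(y)\qquad\forall y.\tag{5}$$
The last coordinate of (5) is (iii).

For general $x$, (3) and (5) show that $g(x)\hat\varphi(Tx)-P\hat\psi(x)$ is orthogonal to $W$. This vector lies in $V$, which proves (i).

The linear map sending $\zeta\in V$ to the function $y\mapsto h(y)\nu_\varphi(Ty)^\top\zeta$ has kernel $E$. Its image is the span of the $D_\psi(x\|\cdot)$. Thus $\dim E=\dim V-\operatorname{rank}D_\psi$, which gives the bound.

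*(a), sufficiency.* Fix $y$. By (iii), there is an affine function $a_y$ such that
$$h(y)\,\nu_\varphi(Ty)^\top P(1,x,t)=t-a_y(x).\tag{6}$$
By (i), (ii) and (2),
$$g(x)h(y)D_\varphi(Tx\|Ty)=\psi(x)-a_y(x).\tag{7}$$
The left side vanishes at $x=y$ and does not change sign near $y$. So $\psi-a_y$ has value and gradient zero at $y$. Hence $a_y$ is the tangent to $\psi$ at $y$, and (7) is (3).

*(b).* Fix $x$, and put $\nu=\nu_\varphi(Tx)$ and $\zeta_x=g(x)\hat\varphi(Tx)$. By (i), the pair $(\psi(x),\zeta_x)$ is feasible. For any feasible $(t,\zeta)$ with $\zeta=(w,z,s)$, condition (ii) and equations (6) and (7) give
$$\frac{t-\psi(x)}{h(x)}=\nu^\top\zeta=w\,D_\varphi(z/w\,\|\,Tx)-Q(\zeta)\ge0.\tag{8}$$
So the value is $\psi(x)$. Since $\nabla Q(\zeta_x)=-\nu$, conditions (ii) and (iii) say that the Lagrangian $t+h(x)Q$ is stationary. Also $Q(\zeta_x+\delta Pe)=-\delta/h(x)+o(\delta)$, so the program is strictly feasible.

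Now let $\varphi$ be strictly convex. Equality in (8) forces $\zeta=w\hat\varphi(Tx)$. If $w\ne g(x)$, then $\hat\varphi(Tx)\in E$, so $D_\varphi(Tx\|Ty)=0$ for all $y$ by (ii). Then $T$ is constant and $\psi$ is affine, which is excluded. The minimiser is therefore unique. It determines $g(x)$ and $Tx$, and (iii) determines $h(x)$.

*(c).* Let $\zeta_x$ be a minimiser. By strict feasibility, the Karush–Kuhn–Tucker conditions give $h(x)\ge0$ with
$$1+h(x)\nabla Q(\zeta_x)^\top Pe=0,\qquad h(x)\nabla Q(\zeta_x)\perp E,\qquad h(x)Q(\zeta_x)=0.$$
The first equation forces $h(x)>0$. So $Q(\zeta_x)=0$, that is, $\zeta_x=g(x)\hat\varphi(Tx)$ with $g(x)>0$. Conditions (i)–(iii) follow, and so do (6) and (7). In particular $\psi\ge a_y$, with equality at $y$.

Fix $\varepsilon>0$. For $x\ne y$ put
$$t=a_y(x)+\varepsilon\|x-y\|,\qquad \zeta=\zeta_y+P(0,\,x-y,\,t-\psi(y)).$$
Then $\zeta\in P(1,x,t)+E$. By (6), $h(y)Q(\zeta)=-\varepsilon\|x-y\|+o(\|x-y\|)$, so $(t,\zeta)$ is feasible for $x$ near $y$. Thus
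$$0\le\psi(x)-a_y(x)\le\varepsilon\|x-y\|$$
near $y$. Hence $\psi$ is differentiable at $y$ with tangent $a_y$, and (7) is (3). ∎

### Proof of Corollary 2

Assume (3), and arrange that $Pe=e'$. Then $P(1,x,t)=(A(x),\,t+b(x))$ with $A$ and $b$ affine.

By (ii), $e'\notin E$. So $E=\{(\xi,\Lambda\xi):\xi\in F\}$ for a subspace $F$ and a linear form $\Lambda$ on $\mathbb R^{m+1}$. Write $\Lambda(w,z)=w\,\ell(z/w)$ with $\ell$ affine. The constraints of (4) become
$$(w,z)\in A(x)+F,\qquad t\ge w(\varphi-\ell)(z/w)+\Lambda A(x)-b(x).$$
Theorem 1(b) gives the stated formula.

Conversely, the same substitutions turn the stated minimisation into a strictly feasible program (4) with $Pe=e'$. Its multiplier is $1$ by (iii), and Theorem 1(c) applies. ∎

### Proof of Corollary 3

Use $V,W,P,E$ from the necessity proof of Theorem 1(a). By Lemma 7, both $V$ and $W$ have dimension at least $d+2$, and $\dim E=\dim V-(d+2)\le m-d$.

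If $m=d$, then $V=W=\mathbb R^{d+2}$ and $E=0$. By (i), $P$ maps onto $V$, so it is invertible. If also $h\equiv1$, then $Pe-e'\perp W$, so $Pe=e'$. The coordinates of (i) now give the last assertion. ∎

### Proof of Theorem 4

We know that $r\le m+2$ is necessary. Suppose that $r<\infty$.

Consider a factorisation $\Delta(x,y)=N(y)^\top L(x)$ with continuous $L,N$. Call $(\alpha,\beta)$ a *positive pair* if $\alpha^\top L(x)>0$ and $N(x)^\top\beta>0$ for all $x$. For any $x_1\neq x_2$, the vectors
$$\alpha_0=N(x_1)+N(x_2),\qquad \beta_0=L(x_1)+L(x_2)$$
form a positive pair, and $\alpha_0^\top\beta_0>0$.

*Step 1: an orthogonal positive pair in $\mathbb R^{m+2}$ gives a representation in dimension $m$.* Change basis so that $\alpha$ is the first coordinate form and $\beta$ is the last basis vector, transforming $N$ dually. Then
$$L=g\cdot(1,T,\phi),\qquad N=h\cdot(c,-\Gamma,1),$$
with all functions continuous and $g,h>0$. From $\Delta(y,y)=0$ we get $c=\Gamma^\top T-\phi$. Therefore
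$$\Delta(x,y)=g(x)h(y)\big[\phi(x)-\phi(y)-\Gamma(y)^\top(Tx-Ty)\big].$$

The bracket is positive for $x\ne y$. If $Tx=Ty$ for such a pair, we would get $\phi(x)>\phi(y)>\phi(x)$. So $T$ is injective, hence a homeomorphism onto its compact image. The convex extension theorem, applied to $\phi\circ T^{-1}$ and $\Gamma\circ T^{-1}$, provides $\varphi$.

*Step 2: dimension $r-1$ always suffices.* Take a factorisation in $\mathbb R^r$. Both $L(\mathcal X)$ and $N(\mathcal X)$ span $\mathbb R^r$. So the coordinates of $L$ and $N$ are linear combinations of sections of $\Delta$, and are continuous.

Append a zero coordinate to $L$ and $N$. Then $(\alpha_0,1)$ and $(\beta_0,-\alpha_0^\top\beta_0)$ form an orthogonal positive pair in $\mathbb R^{r+1}$.

*Step 3: a factorisation in $\mathbb R^r$ has an orthogonal positive pair exactly when $\Delta$ is not saturated.* Let $C$ be the convex cone generated by $L(\mathcal X)$. It is closed, since $L(\mathcal X)$ is compact and $\alpha_0$ is positive on it. Saturation says that $C$ contains every $\beta$ with $N(y)^\top\beta\ge0$ for all $y$.

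If $\Delta$ is saturated, every positive pair has $\beta\in C\setminus\{0\}$, so $\alpha^\top\beta>0$.

Otherwise, choose $\beta_1\notin C$ with $N^\top\beta_1\ge0$. By separation, choose $\alpha_1$ nonnegative on $C$ with $\alpha_1^\top\beta_1<0$. For $t>0$, the pair $(\alpha_1+t\alpha_0,\,\beta_1+t\beta_0)$ is positive. Its inner product is negative for small $t$ and positive for large $t$, so it vanishes for some $t$.

Steps 1 and 3 give dimension $r-2$ when $\Delta$ is not saturated. Conversely, by (2), a representation in dimension $r-2$ is a factorisation in $\mathbb R^r$ in which the first and last basis vectors form an orthogonal positive pair. By Step 3, $\Delta$ is then not saturated. ∎

### Proof of Theorem 5

*(a).* The kernel $K=f(\rho)$ has finite rank. By Lemma 8, we may take $f$ to be an even, nonconstant exponential polynomial.

Choose finitely many $y_i$ such that the $K(\cdot,y_i)$ span all the $K(\cdot,y)$. Let $O$ be the complement of the union of their cut loci. It is open and dense, and *every* $K(\cdot,y)$ is smooth on $O$.

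Let $x\in O$, and let $y$ be joined to $x$ by two minimising geodesics with unit initial vectors $v_1\ne v_2$. Suppose that $f'(\rho(x,y))\ne0$. Inverting $f$ locally shows that $\rho(\cdot,y)$ is smooth near $x$. Its gradient at $x$ has norm at most $1$ and inner product $-1$ with both $v_1$ and $v_2$, which is impossible. So $f'(\rho(x,y))=0$. By density, the same holds for every $y$ in the cut locus of $x$.

Over $O$, the cut time therefore takes values in $\{t>0:f'(t)=0\}\cup\{\infty\}$. This is a closed countable subset of $(0,\infty]$. By continuity, the cut time takes values in it over all of $M$. The unit tangent bundle is connected because $n\ge2$, so the cut time is constant. Its value is both the injectivity radius and the diameter.

*(b).* Necessity follows from (a) and the metric Blaschke theorem.

Conversely, the unit sphere satisfies $\frac12\|x-y\|^2=1-\cos\rho$. Each projective space of diameter $\pi/2$, including the Cayley plane, embeds as the Hermitian idempotents of trace one [18]. This embedding satisfies $\frac12\|Tx-Ty\|^2=\sin^2\rho$.

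*(c).* By (b), we may assume that $M$ is noncompact. If $M$ is admissible, it is contractible by (a). It then has no compact factor, so it has nonpositive curvature. If it is neither flat nor of rank one, it contains both a Euclidean plane and a hyperbolic plane as convex subsets. The kernel $K$ has finite rank on each.

On the Euclidean plane, the span of the $K(\cdot,y)$ is invariant under translations and rotations. The operators $\cos\theta\,\partial_1+\sin\theta\,\partial_2$ on this span commute and are conjugate to one another. For a joint eigenvalue $(\mu_1,\mu_2)$ of $(\partial_1,\partial_2)$, the function $\mu_1\cos\theta+\mu_2\sin\theta$ thus takes finitely many values. Hence $\mu_1=\mu_2=0$. So $\partial_1$ is nilpotent and $f$ is a polynomial.

On the hyperbolic plane, the span is a finite-dimensional continuous representation of $\mathrm{SL}_2(\mathbb R)$. The diagonal subgroup, which translates along a geodesic, acts diagonalisably. So $f$ is a linear combination of pure exponentials. A polynomial of this form is constant, a contradiction.

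For the converse, $\mathbb R^n$ is clearly admissible. Let $\mathsf G/\mathsf K$ be a noncompact space of rank one. Use a basis of $\mathfrak g$ that is orthonormal for the Cartan inner product, and put $T(a\mathsf K)=\mathrm{Ad}(a)\mathrm{Ad}(a)^\top$. These matrices are positive definite with determinant $1$. For $\varphi=-\log\det$,
$$D_\varphi(Tx\|Ty)=\operatorname{tr}\big(Tx\,(Ty)^{-1}\big)-\dim\mathfrak g.$$
This expression is $\mathsf G$-invariant, and $\mathsf G$ is transitive on pairs at a given distance $t$. Evaluating at $x=\exp(tH)\mathsf K$ and $y=\mathsf K$, for a unit tangent vector $H$, gives $\sum_\mu(\cosh2\mu t-1)$. Here $\mu$ runs over the eigenvalues of $\operatorname{ad}H$, which are real, symmetric about $0$ and not all zero. The sum is positive for $t>0$. ∎

### Proof of Theorem 6

The compact case is contained in the proof of Theorem 5(b), and $\mathbb R^n$ is clearly admissible. For hyperbolic space, the Poincaré ball gives
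$$\cosh\rho(x,y)-1=\frac{2\|x-y\|^2}{(1-\|x\|^2)(1-\|y\|^2)}.$$

Now let $M$ be noncompact and admissible with $\varphi=\frac12\|\cdot\|^2$. By Theorem 5(a) and Lemma 8, $M$ has no cut locus and $f$ is an even exponential polynomial. So $K=f(\rho)$ is smooth on $M\times M$.

*Step 1: lift to the light cone.* Symmetry of $K$ forces $h/g$ to be constant, so we may assume $g=h$. Put $\Phi(x)=g(x)\hat\varphi(Tx)$, and use the Lorentzian form of Möbius geometry,
$$B\big((w,z,s),(w',z',s')\big)=z^\top z'-ws'-w's.$$
Then $B(\Phi(x),\Phi(y))=-K(x,y)$.

For $x\ne y$, the vector $\Phi(x)+\Phi(y)$ is timelike. Any subspace containing it is nondegenerate and has a positive definite orthogonal complement. Applied to the span of $\Phi(M)$, this shows that the coordinates of $\Phi$ are combinations of the $K(\cdot,y)$. So $\Phi$ is smooth.

Let $p$ be the monic polynomial of least degree with $p(\partial_t)f=0$. For a unit-speed geodesic $\gamma$, put $c=\Phi\circ\gamma$ and $U=\operatorname{span}c(\mathbb R)$. Then $B(c(s),c(t))=-f(t-s)$. The vector $p(\partial_t)c(t)$ lies in $U\cap U^\perp$, so
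$$p(\partial_t)c=0.\tag{9}$$

We have $B(c',c')=f''(0)\ge0$. If this vanished, $c'$ and $c$ would be orthogonal null vectors, hence parallel for all $t$, and $f$ would be zero. So we can rescale $f$ to get $f''(0)=1$. Then $d\Phi$ preserves lengths.

By nondegeneracy, the shifts $c(t)\mapsto c(t+s)$ extend to a one-parameter group of linear isometries of $U$. Its generator has the usual Lorentzian normal form. That is, it is the orthogonal sum of a Euclidean skew-symmetric operator and one of the following: zero on a timelike line, a nilpotent block of size three, or a boost. Since $f$ is even and nonnegative, it has one of the forms
$$\text{(I)}\ f=\tau,\qquad \text{(II)}\ f=\alpha t^2+\tau,\qquad \text{(III)}\ f=\alpha\cosh\lambda t+\tau,$$
where $\tau$ is a trigonometric sum and $\alpha,\lambda>0$.

Every solution of $p(\partial_t)u=0$ is a combination of derivatives of $f$. So it is a trigonometric sum, plus a combination of $t,t^2$ in case (II), or of $e^{\pm\lambda t}$ in case (III).

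*Step 2: Jacobi fields.* Put $x=\gamma(0)$ and $v=\gamma'(0)$. In a parallel orthonormal frame normal to $\gamma$, let $A,C$ be the matrix solutions of the Jacobi equation with $A(0)=C'(0)=0$ and $A'(0)=C(0)=I$.

For $t>0$, put $G=A^\top A$ and $\sigma=A^{-1}C$. The symmetric matrix $\sigma(t)$ is the Hessian of $\rho(\cdot,\gamma(t))$ at $x$, restricted to $v^\perp$. The Wronskian identities $A^\top A'=A'^\top A$ and $A^\top C'-A'^\top C=-I$ give
$$\sigma'=-G^{-1}.\tag{10}$$

The Hessian of $K(\cdot,\gamma(t))$ at $x$, restricted to $v^\perp$, is
$$q(t)=f'(t)\,\sigma(t)=-B(\operatorname{Hess}_x\Phi,\,c(t)).\tag{11}$$
By (9), $p(\partial_t)q=0$. Also $q(0)=I$.

For $w\perp v$, put $Y_w(t)=d\Phi(A(t)w)$. Differentiating (9) through a family of unit-speed geodesics from $x$ gives $p(\partial_t)Y_w=0$. The gradient of $K(\gamma(s),\cdot)$ at $\gamma(t)$ is tangent to $\gamma$, so $B(c(s),Y_w(t))=0$ for all $s,t$. Thus $Y_w$ takes values in the positive definite space $U^\perp$, and
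$$w^\top G(t)\,w=B(Y_w(t),Y_w(t)).\tag{12}$$

*Step 3: the three cases.* All limits below are taken as $t\to+\infty$.

(I) Here $q$ and $Y_w$ are bounded. By (12), $G$ is bounded, so by (10) the eigenvalues of $\sigma$ tend to $-\infty$. Then (11) forces $f'\to0$. By Lemma 9, $f'=0$, so this case does not occur.

(II) Let $\xi$ be the coefficient of $t^2$ in $c$. For every $y$ we have $|\rho(y,\gamma(t))-t|\le\rho(x,y)$, so
$$-B(\Phi(y),\xi)=\lim f(\rho(y,\gamma(t)))/t^2=\alpha.$$
This is independent of $y$. By (11), $q$ therefore has no $t^2$ term.

Write $q=f'S+R$, with $S$ a constant symmetric matrix and $R$ a symmetric matrix of trigonometric sums. For large $t$,
$$f'\sigma'=R'-Rf''/f'=R'+O(1/t),$$
and the left side is negative definite by (10). Lemma 9, applied to each $w^\top Rw$, shows that $R$ is constant. Since $f'(0)=0$, we get $R=q(0)=I$.

(III) Write $q=f'S+e^{-\lambda t}S_1+R$, with $S,S_1$ constant and $R$ a matrix of trigonometric sums. Since $f''/f'=\lambda+O(e^{-\lambda t})$, equation (10) gives
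$$f'G^{-1}=\lambda R-R'+O(e^{-\lambda t}).\tag{13}$$
The right side is bounded, so $G^{-1}\to0$. By (12), $Y_w$ is unbounded for each $w\ne0$, so its coefficient of $e^{\lambda t}$ is nonzero. This coefficient is linear in $w$ and lies in $U^\perp$. Hence $e^{-2\lambda t}G$ has a positive definite limit.

The left side of (13) therefore tends to $0$. By Lemma 9, $R'=\lambda R$, and boundedness gives $R=0$. Finally, $S_1=q(0)=I$.

*Step 4: curvature.* Put $\lambda=0$ in case (II). In both remaining cases, $f'(\sigma-S)=e^{-\lambda t}I$ for all $t>0$. So
$$\sigma=S+\frac{e^{-\lambda t}}{f'}\,I.\tag{14}$$
By (10), $G$ is a scalar matrix that does not depend on $\gamma$. Near $0$,
$$G=t^2I-\tfrac13t^4\mathcal R_v+O(t^5),$$
where $\mathcal R_v$ is the Jacobi operator. Thus $M$ has constant curvature. Having no cut locus, it is the simply connected space of curvature $-k^2$ for some $k\ge0$.

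In that space $\sigma=k\coth(kt)\,I$, read as $I/t$ when $k=0$. Letting $t\to\infty$ in (14) gives $S=kI$. Then
$$f'=e^{(k-\lambda)t}\,\frac{\sinh kt}{k},$$
with the quotient read as $t$ when $k=0$. Since $f'$ is odd, $k=\lambda$. Hence $f=t^2/2$ or $f=(\cosh\lambda t-1)/\lambda^2$.

Finally, if one weight is constant then so is the other, and $\sqrt{f(\rho)}$ satisfies the triangle inequality. Along a geodesic this gives $f(2t)\le4f(t)$, which fails for $\cosh\lambda t-1$. ∎
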